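# Sharp Rates for Density Regions near Bifurcations in Normal Mixture Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampson and Chan (2026) form prediction sets for a time series from a fitted Normal mixture and show that they converge to the oracle highest density set. We determine how fast any method can do this, for a univariate response, stationary β-mixing data, and feature values in a compact set.

For mixtures of $k\ge2$ components on a sufficiently large compact parameter space, the density error and the conditional coverage error can both be made $O(n^{-1/2})$. However, the minimax rate for the set itself is $n^{-1/(4k-4)}$. The minimax excess length, adjusted for coverage, is of order $n^{-1/2-1/(2\kappa)}$, where $\kappa$ is the largest odd integer not exceeding $k$.

Slow rates persist on open sets of parameters. With $p$ features and almost any coverage level, the rate at the worst feature value is at most $n^{-1/(2\min\{p,2k-2\})}$ near almost every mixture, and this is sharp on an open set. Finally, over all mixtures with means bounded by $a_n\to\infty$, the set can be estimated uniformly consistently, in probability content, if and only if $a_n=o(\sqrt{\log n})$.

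## 1 Introduction

Suppose that responses $Y_1,\dots,Y_n$ and feature vectors $X_1,\dots,X_n$ have been observed, and that a prediction set is wanted at the feature value $x$. The shortest set with conditional coverage $1-\alpha$ is the oracle set
$$C(x)=\{y:f(y\mid x)\ge c(x)\},\qquad \int_{C(x)}f(y\mid x)\,dy=1-\alpha .$$
As $x$ varies, this set can split from one interval into several. We ask how accurately it can be learned when such bifurcations are allowed.

### 1.1 Motivation and Preview

Sequential Conformalized Density Regions (SCDR), due to Sampson and Chan (2026), are designed to display bifurcations. The method fits a Normal mixture to $(Y_t,X_t)$ and reports $\{y:\hat f(y\mid x)>\hat q\,\hat c(x)\}$, where $\hat q$ is a conformal adjustment. Their Theorem 4 gives convergence to the oracle without a rate, and their Theorems 5 and 6 give the density a rate of $n^{-1/2}$ up to logarithms. One might hope that the sets inherit this rate.

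They do not, whatever method is used. At a bifurcation the density is tangent to its cutoff, and a change too small to detect can move the set a long way. A $k$-component mixture meets its cutoff with total multiplicity at most $2k$. The set is hardest to learn when the multiplicities at its two ends are $2k-1$ and $1$. The length is hardest to optimize when they are equal. Since an endpoint has odd multiplicity, the rate for length depends on the parity of $k$.

### 1.2 Related Work

Rates for level sets and density-based prediction sets usually assume a margin condition, which limits how flat the density can be at the cutoff (Polonik, 1995; Rigollet and Vert, 2009; Lei and Wasserman, 2014). The closest work is Ohn (2026), which gives a minimax theory of conformal highest density sets over Hölder classes. We use its decomposition of excess volume. As Ohn notes, that paper's margin condition excludes bifurcations of a univariate response. Chen (2019) found slower convergence at critical levels for kernel estimates of cluster trees.

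We assume no margin condition. Finding the margin exponent would not settle the problem either. It equals $1/(2k-1)$, so the usual plug-in argument gives $n^{-1/(4k-2)}$ for the set and $n^{-1/2-1/(4k-2)}$ for the length. Neither is optimal.

Slow rates for mixing distributions are well known (Heinrich and Kahn, 2018), but they come from merging components. For fixed $k$, our hard instances have distinct components and parameters only $O(n^{-1/2})$ apart.

Several of our tools adapt existing ideas. Lemma 1 is a variant, with multiplicities, of the heat-flow zero count of Kalai, Moitra and Valiant (2010). Zhang and Zhang (2026) determine the closely related maximal order of cancellation at one point. Root-$n$ density estimation in $L^2$ for i.i.d. finite location-scale mixtures is proved by Nguyen, Le, Rinaldo and Ho (2026). Lemma 3 gives the version we need, using a finite-generation idea applied to mixtures by Belkin and Sinha (2015).

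## 2 Methodology

Fix $\alpha\in(0,1)$, the feature dimension $p\ge1$, and a closed ball $\mathcal K\subset\mathbb R^p$ about the origin. Let $S_a$ be the set of pairs $(\mu,\Sigma)$ in dimension $p+1$ with $\|\mu\|\le a$ and all eigenvalues of $\Sigma$ in $[\underline\lambda,\overline\lambda]$. After rescaling, $0<\underline\lambda<1<\overline\lambda$. For large $a$ this is the parameter space of Sampson and Chan (2026, Section 3.2).

**Assumption 1.** The process $W_t=(Y_t,X_t)$ is stationary and β-mixing with $\beta(j)\le\beta_0j^{-\zeta}$, for fixed $\beta_0>0$ and $\zeta>1$.

**Assumption 2.** The law of $W_t$ is a Normal mixture whose mixing distribution lies on $S_a$ and has at most $k$ atoms.

Call this class $\mathcal P_{k,a}$, where $k=\infty$ allows any mixing distribution on $S_a$. For finite $k$, write $\theta\in\Theta_{k,a}$ for the weights, means and covariances, and $f_\theta$ for the joint density.

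Let $P_x(B)=\int_Bf(y\mid x)\,dy$ be the conditional coverage of a given set $B$, and let $|B|$ be its length. We use three losses:
$$D_x(B)=|B\triangle C(x)|,\qquad G_x(B)=P_x(B\triangle C(x)),$$
$$E_x(B)=|B|-|C(x)|-\frac{P_x(B)-(1-\alpha)}{c(x)}=\frac1{c(x)}\int_{B\triangle C(x)}|f(y\mid x)-c(x)|\,dy. \tag{1}$$
When $B$ has the nominal coverage, $E_x(B)$ is exactly its excess length. For a loss $\ell$, put
$$R_n(\ell;\mathcal P)=\inf_{\hat C}\ \sup_{\mathcal P}\ \sup_{x\in\mathcal K}\ \mathbb E\,\ell_x(\hat C(x)),$$
where the infimum is over all procedures, randomized or not. Our upper bounds also hold with the supremum over $x$ inside the expectation.

For finite $k$ they are attained as follows. Lemma 3 supplies finitely many boxes $Q_j\subset\mathbb R^{p+1}$, depending only on $\Theta_{k,a}$. Let $\hat\theta\in\Theta_{k,a}$ minimize
$$\max_j\Big|\frac1n\sum_{t\le n}\mathbf 1(W_t\in Q_j)-\int_{Q_j}f_\theta\Big|.$$
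The *plug-in set* is the oracle set of $f_{\hat\theta}$.

## 3 Theoretical Results

The proofs are in the Appendix.

### 3.1 Finite Mixture Results

**Theorem 1.** *Fix $k\ge2$, and let $\kappa$ be the largest odd integer not exceeding $k$. For every sufficiently large fixed $a$,*
$$R_n(D;\mathcal P_{k,a})\asymp n^{-1/(4k-4)},\qquad R_n(E;\mathcal P_{k,a})\asymp n^{-1/2-1/(2\kappa)}.$$
*The plug-in set attains both rates and satisfies $\mathbb E\sup_{x\in\mathcal K}|P_x(\hat C(x))-(1-\alpha)|=O(n^{-1/2})$ uniformly. The lower bounds hold already for i.i.d. data with $Y_t$ independent of $X_t$, and for losses averaged over any distribution of $x$.*

The location-scale assumption of Sampson and Chan therefore does not help. By (1), any method with finite-sample marginal coverage at least $1-\alpha$ for i.i.d. data also has worst-case expected excess length at least of order $n^{-1/2-1/(2\kappa)}$.

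The hard mixtures in Theorem 1 are special. With features, however, the conditional density moves through a $p$-dimensional family, and this family can contain a degenerate member in a way that survives perturbation. For $N\subset\Theta_{k,a}$, let $\mathcal P(N)$ be the processes in $\mathcal P_{k,a}$ with $\theta\in N$.

**Theorem 2.** *Fix $k\ge2$ and put $d=\min\{p,2k-2\}$. For Lebesgue almost every $\alpha$ and all sufficiently large fixed $a$, there is a nonempty open set $U\subset\Theta_{k,a}$ such that the following hold.*

*(a) Lebesgue almost every $\theta\in\Theta_{k,a}$ has a neighborhood $N$ with $R_n(D;\mathcal P(N))\lesssim n^{-1/(2d)}$. The plug-in set attains this bound.*

*(b) Every neighborhood $N$ of every $\theta\in U$ has $R_n(D;\mathcal P(N))\gtrsim n^{-1/(2d)}$.*

*(c) For every $\theta\in U$ there are $x\in\mathcal K$ and $b>0$ such that, for all small $\eta>0$,*
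$$P_x\{y:f(y\mid x)>(1+\eta)c(x)\}\le1-\alpha-b\,\eta^{1/(d+1)}.$$

Parts (a) and (b) show a polynomial curse of dimensionality in a finite-dimensional model. Part (c) concerns the multiplicative adjustment in SCDR. Even with the true density and cutoff, a factor $1+n^{-1/2}$ costs at least order $n^{-1/(2d+2)}$ in coverage at some feature value.

The table gives the rates for the model sizes used in the two data analyses of Sampson and Chan. They describe the model classes, not the data sets.

| Model | $k$ | $p$ | Set (Theorem 1) | Length (Theorem 1) | Set (Theorem 2) |
|---|---|---|---|---|---|
| Geyser | 3 | 2 | $n^{-1/8}$ | $n^{-2/3}$ | $n^{-1/4}$ |
| Electricity | 8 | 8 | $n^{-1/28}$ | $n^{-4/7}$ | $n^{-1/16}$ |

### 3.2 Sieve Results

When the number of components is unrestricted, $a^2$ takes over the role of $k$. We use the loss $G$, which stays bounded as $a$ grows.

**Theorem 3.** *There are constants $M$ and $a_0$, not depending on $a$ or $n$, such that for all $a\ge a_0$ and $n\ge2$,*
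$$M^{-1}n^{-M/a^2}\le R_n(G;\mathcal P_{\infty,a})\le M\,n^{-1/(Ma^2)}.$$
*The lower bound uses i.i.d. data and at most $a^2$ components. In particular, for $a_n\ge a_0$, the risk over $\mathcal P_{\infty,a_n}$ tends to zero if and only if $a_n=o(\sqrt{\log n})$.*

Thus each fixed $a$ admits a polynomial rate, but no single exponent works for all $a$. The sieve in Theorem 6 of Sampson and Chan allows $a\asymp\sqrt{\log n}$ and order $(\log n)^{p+1}$ components. Over that sieve no method is uniformly consistent for the oracle set. This does not contradict their results, in which the true distribution is fixed.

## 4 Conclusion

A fitted Normal mixture can give accurate coverage while leaving the shape of the prediction set poorly determined, and the difficulty arises at bifurcations. Two questions remain. One is the sharp constant in the exponent of Theorem 3. The other is the case of a multivariate response, where our zero count is not available.

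## Appendix: Proofs for Section 3

The constants $M$ and $b$ are positive and may change from line to line. We write $\phi$ for the standard Normal density. Zeros are real unless stated otherwise, and are counted with multiplicity.

For $x\in\mathcal K$, the density $f(\cdot\mid x)$ is a univariate Normal mixture with at most $k$ components, means in $[-Ma,Ma]$, and variances in $[\underline\lambda,\overline\lambda]$. Its level sets are null by analyticity. Its cutoff therefore lies in $(0,\max f)$ and depends continuously on the mixture.

### A.1 Contact Between a Mixture and Its Cutoff

Rolle's theorem gives the following. If a polynomial $P$ of degree $N$ has only real roots and $P(d/dy)H$ has no zeros, then $H$ has at most $N$ zeros. In particular, a nonzero exponential polynomial $\sum_jp_j(y)e^{u_jy}$ has fewer than $\sum_j(1+\deg p_j)$ zeros.

**Lemma 1.** *Let $\varphi_1,\dots,\varphi_k$ be distinct univariate Normal densities, and let $h=-c+\sum_j(s_j\varphi_j+t_j\varphi_j')$ with coefficients not all zero. Then $h$ has at most $2k$ zeros, and at most $2k-1$ if $c=0$.*

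*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $v$ be the smallest variance, shared by $m$ components with means $\mu_1,\dots,\mu_m$. Let $\gamma$ be the $N(0,v)$ density. The other terms of $h$, including $-c$, equal $\gamma*h_0$, where $h_0$ has the same form with $k-m$ components. Hence
$$H(y):=e^{y^2/(2v)}h(y)=\int e^{uy/v}\gamma(u)h_0(u)\,du+\sum_{j\le m}(s_j'+t_j'y)e^{\mu_jy/v}.$$
If all coefficients of $h_0$ vanish, $H$ has at most $2m-1$ zeros.

Otherwise $h_0$ has some number $N$ of zeros, bounded by the induction hypothesis. Take a polynomial $P_0$ with exactly these roots and $P_0h_0\ge0$, and put $P(u)=P_0(u)\prod_{j\le m}(u-\mu_j)^2$. Then
$$P(v\,d/dy)H=\int e^{uy/v}\gamma(u)P(u)h_0(u)\,du>0.$$
So $H$ has at most $N+2m$ zeros. ∎

We often use the following consequence. Let $g=\sum_{j\le k}w_j\varphi_j$ have distinct components and positive weights, not necessarily summing to one. Take distinct points $y_i$ and positive integers $r_i$ with $\sum r_i\le2k$. Then
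$$(\text{weights, means})\mapsto\big(g^{(l)}(y_i)\big)_{i,\ 0\le l<r_i}\quad\text{has surjective derivative.}\tag{2}$$
Indeed, we may add points until $\sum r_i=2k$, and then the derivative is square and injective by Lemma 1. By the inverse function theorem, any small change of size $\epsilon$ in these values can be produced by an $O(\epsilon)$ change of the weights and means.

**Lemma 2.** *For $L>0$, prescribe either odd multiplicities $r,\,2m-r$ at $0,\,L$, or, with $m\ge2$, multiplicities $1,\,2m-2,\,1$ at $-L,\,0,\,L$. There is a unique $g_L=\sum_{j\le m}w_j\phi(\cdot-\mu_j)$, with positive weights and distinct means, such that $g_L-1$ has exactly these zeros. It depends smoothly on $L$. The set $\{g_L\ge1\}$ is the interval spanned by the zeros, and*
$$\psi(L)=\int_{\{g_L\ge1\}}g_L\Big/\int g_L$$
*takes every value in $(0,1)$.*

*Proof.* Let $y_i,r_i$ be the prescribed points and multiplicities, and put $u(\mu)=(\phi^{(l)}(y_i-\mu))_{i,\,l<r_i}\in\mathbb R^{2m}$. A nonzero linear combination of its coordinates is $\phi(\mu)$ times an exponential polynomial with fewer than $2m$ zeros. The coordinates therefore form a Chebyshev system.

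Every nonzero linear functional that is nonnegative on $u(\mathbb R)$ is positive at $\bar u=\int u(\mu)\,d\mu$. So $\bar u$ is interior to the convex cone generated by $u(\mathbb R)$. It is then interior to the cone generated by finitely many of these points, and hence by $u(I)$ for a compact interval $I$.

For a Chebyshev system of $2m$ functions on $I$, every interior point of this cone is a positive combination of $u$ at exactly $m$ points. This is the lower principal representation (Karlin and Studden, 1966, Chapter II). The coordinates of $\bar u$ are $\mathbf 1(l=0)$, so we obtain $g_L$ with the prescribed zeros. Lemma 1 excludes further zeros, and $g_L-1\to-1$ at infinity determines the signs.

The difference of two solutions is $\phi$ times a sum of at most $2m$ exponentials and has $2m$ zeros, so it vanishes. Smoothness follows from uniqueness, (2), and the implicit function theorem.

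Put $c=1/\int g_L$ and $f=cg_L$. Since $f\le1$, we have $\psi(L)\le2L$. Also $c\le1/L$. On $\{f<c\}$ each weighted component is below $c$, so
$$1-\psi(L)\le m\int\min(\phi,c)\le m\sqrt c\int\sqrt\phi\le3m\sqrt c.\tag{3}$$
Thus $\psi(0+)=0$ and $\psi(\infty)=1$. ∎

### A.2 Upper Bounds in Theorem 1

Let $\mathbb H$ be the Banach space of functions $h$ on $\mathbb R^{p+1}$ with $h$ and $\partial_yh$ continuous and $\|h\|=\sup(1+y^2)(|h|+|\partial_yh|)$ finite.

**Lemma 3.** *There are finitely many bounded boxes $Q_j$ such that, for all $\theta,\theta'\in\Theta_{k,a}$,*
$$\|f_\theta-f_{\theta'}\|\le M\max_j\Big|\int_{Q_j}(f_\theta-f_{\theta'})\Big|.$$

*Proof.* Write $\xi=(\theta,\theta')$ and $F(\xi)=f_\theta-f_{\theta'}$. By compactness it suffices to work near one point $\xi_0$. For complex $\xi$ near $\xi_0$, the functions $F(\xi)(w)$ and $\partial_yF(\xi)(w)$ are holomorphic in $\xi$ and bounded by $Me^{-b\|w\|^2}$. By Cauchy's estimates, $F$ is a convergent power series with coefficients in $\mathbb H$.

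The ring of real convergent power series at $\xi_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the functions $\int_QF$, over all bounded boxes $Q$. Finitely many boxes $Q_j$ generate it. Put $\Lambda=\max_j|\int_{Q_j}F|$.

Let $\ell\in\mathbb H^*$ and $i\ge1$. Box integrals separate the points of $\mathbb H$. So $\ell$ agrees with a linear combination of them on the finite-dimensional span of the Taylor coefficients of $F$ of order below $i$. Thus $\ell\circ F\in\mathcal I+\mathfrak m^i$ for every $i$. Krull's intersection theorem gives $\ell\circ F\in\mathcal I$, and hence $|\ell\circ F|\le M_\ell\Lambda$ near $\xi_0$.

If the local claim failed, there would be $\xi_i\to\xi_0$ with $\|F(\xi_i)\|>i\Lambda(\xi_i)$. The sequence $iF(\xi_i)/\|F(\xi_i)\|$ would then be weakly bounded but unbounded in norm. This contradicts the uniform boundedness principle. ∎

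By Assumption 1 each empirical box frequency has variance $O(1/n)$. Hence $\mathbb E\|f_{\hat\theta}-f_\theta\|^2\le M/n$. Writing $\hat f=f_{\hat\theta}$, we have
$$\hat f(y\mid x)-f(y\mid x)=\frac{\hat f(y,x)-f(y,x)+\hat f(y\mid x)\{f(x)-\hat f(x)\}}{f(x)},\tag{4}$$
and $f(x)$ is bounded below on $\mathcal K$. Therefore
$$\mathbb E\sup_{x\in\mathcal K}\|\hat f(\cdot\mid x)-f(\cdot\mid x)\|_{C^1}^2\le M/n.\tag{5}$$

The next lemma improves on the margin argument because the coverage constraint cancels the estimation error at one point of our choice. Let $\mathcal G$ be the family of univariate $k$-component mixtures described at the start of the Appendix. It is compact in the sup norm, and convergence in $\mathcal G$ implies locally uniform convergence on $\mathbb C$.

**Lemma 4.** *Let $f_0\in\mathcal G$ have cutoff $c_0$, and let $r_1\ge r_2\ge\cdots$ be the multiplicities of the zeros of $f_0-c_0$. Put*
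$$s=\max\{r_1-1,r_2\},\qquad\nu=\max\{\lfloor r_1/2\rfloor,r_2\}.$$
*The following holds uniformly for $f\in\mathcal G$ near $f_0$ and small $\epsilon$. If $\|g-f\|_{C^1}\le\epsilon$ and $B=\{g\ge\tau\}$ satisfies $|\int_Bf-(1-\alpha)|\le\epsilon$, then the losses of $B$ under $f$ satisfy*
$$D(B)\le M\epsilon^{1/s},\qquad E(B)\le M\epsilon^{1+1/\nu}.$$

*Proof.* Let $c$ and $C$ be the cutoff and oracle set of $f$.

*Step 1: factorization.* Around the real zeros of $f_0-c_0$ choose disjoint closed discs, of radius at most $1/2$, containing no other complex zeros. Let $I_j$ be their real diameters. For $f$ near $f_0$, we have $|f-c|\ge b$ on $\mathbb R\setminus\bigcup I_j$ and on the boundary circles.

By Rouché's theorem, $f-c$ has exactly $r_j$ complex zeros in the $j$th disc. Divide them out and apply the minimum modulus principle. If $z_{j1}\le\dots\le z_{jr_j}$ are their real parts, then
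$$|f(y)-c|\ge b\prod_i|y-z_{ji}|,\qquad y\in I_j.$$
Let $\rho(y)=\min_{j,i}|y-z_{ji}|$, and let $y^*=z_{1,\lceil r_1/2\rceil}$ be the median of the first group. On $\bigcup I_j$,
$$|f-c|\ge b\,|y-y^*|\,\rho^s\qquad\text{and}\qquad|f-c|\ge b\,|y-y^*|^{\nu+1}\rho^\nu.\tag{6}$$
To see this on $I_1$, note that every factor lies in $[\rho,1]$ and at least $\lceil r_1/2\rceil$ factors are no smaller than $|y-y^*|$. On the other intervals, use $r_j\le\min(s,\nu)$ and the boundedness of $|y-y^*|$.

*Step 2: the coverage constraint.* Since $f'$ is bounded, each of the sets $\{c<f<c+t\}$ and $\{c-t<f<c\}$ has probability at least $bt$ for small $t$. Also $\{f\ge\tau+\epsilon\}\subset B\subset\{f\ge\tau-\epsilon\}$. The coverage condition therefore gives $|\tau-c|\le M\epsilon$.

Put $u=(g-\tau)-(f-c)$, $\sigma=\mathbf 1_B-\mathbf 1_C$, $\Delta=B\triangle C$ and $\mathcal E=\int_\Delta|f-c|$. Then $|u|\le M\epsilon$, $|u'|\le\epsilon$, and
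$$|f-c|\le\sigma u\quad\text{on }\Delta.\tag{7}$$
It follows that $\Delta\subset\bigcup I_j$ and $\mathcal E\le M\epsilon$. Since $c\int\sigma=\int\sigma f+\mathcal E$, we obtain $|\int\sigma|\le M\epsilon$.

*Step 3: the loss $D$.* On one of the sets $B\setminus C$ and $C\setminus B$ we have $\sigma(y)u(y^*)\le0$. There (7) gives $|f-c|\le\epsilon|y-y^*|$. By (6), $\rho\le M\epsilon^{1/s}$ on that set, so its length is at most $M\epsilon^{1/s}$. The length of the other set differs from it by $|\int\sigma|\le M\epsilon$.

*Step 4: the loss $E$.* Integrating (7) gives
$$\mathcal E\le u(y^*)\int\sigma+\epsilon\int_\Delta|y-y^*|\,dy\le M\epsilon^2+\epsilon\int_\Delta|y-y^*|\,dy.$$
Points with $|f-c|\ge2\epsilon|y-y^*|$ contribute at most $\mathcal E/2$ to the last term. At the remaining points, (6) gives $|y-y^*|\rho(y)\le\eta:=M\epsilon^{1/\nu}$. For any real $z$,
$$\int_{\{|t||t-z|\le\eta\}}|t|\,dt\le7\eta,$$
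because on this set $t^2\le\eta$ if $|t|\le|z|/2$, and $|t^2-z^2|\le3\eta$ otherwise. Summing over the at most $2k$ values $z=z_{ji}-y^*$ gives $\mathcal E/2\le M\epsilon^2+M\epsilon^{1+1/\nu}$. ∎

By Lemma 1, $\sum r_j\le2k$. At least two of the $r_j$ are odd, since $f_0-c_0$ changes sign at least twice. Hence $r_1\le2k-1$ and $r_2\le k$. If $r_2=k$, there are just two zeros, both of multiplicity $k$, and so $k$ is odd. Therefore $r_2\le\kappa$, which gives $s\le2k-2$ and $\nu\le\kappa$.

Cover $\mathcal G$ by finitely many of the neighborhoods in Lemma 4. Cutoffs are bounded below on $\mathcal G$, so plug-in sets have bounded length and bounded losses. Their coverage error is thus at most $M$ times the $C^1$ error, and the restriction to small $\epsilon$ is immaterial. Now (5) and Jensen's inequality give all the upper bounds in Theorem 1. ∎

### A.3 Lower Bounds in Theorem 1

We use Le Cam's two-point bound. Suppose two laws of the sample are at total variation distance at most $1/2$, and the two losses of every set sum to at least $\delta$. Then every procedure has risk at least $\delta/4$ under one of them.

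Changing fixed positive weights and means by $O(\epsilon)$, and renormalizing, gives Kullback–Leibler divergence $O(\epsilon^2)$, even if the component label is observed. For i.i.d. data we may therefore take $\epsilon=bn^{-1/2}$. Let $X_t\sim N(0,I_p)$ be independent of $Y_t$. The separations below then hold for all $x$ at once, and hence for averages over $x$.

*The loss $D$.* We use a simple observation.

> (∗) Suppose one oracle set meets an interval of length $2\delta$ in exactly its right half, and a second density is strictly decreasing on that interval. Then the two oracle sets differ there on a set of length at least $\delta$.

Indeed, whatever its cutoff, the second set either contains the left half or misses the right half.

Take $g_0=g_L$ from Lemma 2 with $m=k$, multiplicities $(2k-1,1)$, and $\psi(L)=1-\alpha$. After normalization its oracle set is $[0,L]$. By (2), an $O(\epsilon)$ change of parameters gives $g_1$ with $g_1'(0)=-\epsilon$ and $g_1^{(l)}(0)=0$ for $2\le l\le2k-2$. Then
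$$g_1'(y)\le-\epsilon+M|y|^{2k-2}<0\qquad\text{for }|y|\le\delta:=b\epsilon^{1/(2k-2)}.$$
By (∗), the risk is at least $bn^{-1/(4k-4)}$.

*The loss $E$.* Take $g_0=g_L$ with $m=\kappa$, multiplicities $(\kappa,\kappa)$, and $\psi(L)=1-\alpha$. By (2), choose $g_1$ with $g_1(0)=1+\epsilon$, $g_1(L)=1-\epsilon$, and derivatives of orders $1,\dots,\kappa-1$ vanishing at both points. For $\delta=b\epsilon^{1/\kappa}$, Taylor's theorem gives
$$g_0\le1-b\epsilon,\quad g_1\ge1+\epsilon/2\qquad\text{on }[-\delta,-\delta/2],$$
$$g_0\ge1+b\epsilon,\quad g_1\le1-\epsilon/2\qquad\text{on }[L-\delta,L-\delta/2].$$
Let $\{g_1\ge\tau\}$ be the second oracle set. Use the first interval if $\tau\le1$ and the second otherwise. On that interval the two oracle sets disagree, and each function is at least $b\epsilon$ from its cutoff. By (1), the two losses of any set sum to at least $b\epsilon\delta$, which is of order $n^{-1/2-1/(2\kappa)}$.

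All these mixtures lie in $\Theta_{k,a}$ once $a$ is large enough. ∎

### A.4 Proof of Theorem 2

*Part (a).* If $p\ge2k-2$, apply Theorem 1. Suppose then that $p\le2k-3$. It suffices to show that $s\le p$ in Lemma 4 for every $f_\theta(\cdot\mid x)$. Finitely many of the lemma's neighborhoods then cover all $f_{\theta'}(\cdot\mid x)$ with $x\in\mathcal K$ and $\theta'$ near $\theta$, and (5) gives the rate.

Write $g=f_\theta(\cdot,x)$. If $s>p$, then $r_1\ge p+2$ or $r_1\ge r_2\ge p+1$. So one of the following systems has a solution with $y$ at the cutoff:
$$g'(y)=\dots=g^{(p+1)}(y)=0,$$
$$g'(y)=\dots=g^{(p)}(y)=g'(\tilde y)=g(y)-g(\tilde y)=0,\qquad\tilde y\ne y.$$
Each has as many equations as unknowns, the unknowns being $(x,y)$ or $(x,y,\tilde y)$. The systems are homogeneous in the weights, so we may let the weights vary freely in $(0,\infty)^k$.

Restrict $\theta$ to the open set, of full measure, where the conditional variances are distinct. Since $p+3\le2k$, (2) shows that each system has surjective derivative in the weights and the $Y$-means. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), zero is a regular value of both systems for almost every fixed $\theta$. The solutions are then isolated, and hence countable.

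Each solution lies at the cutoff for at most one $\alpha$. The set of exceptional pairs $(\theta,\alpha)$ is σ-compact, and hence measurable. Fubini's theorem gives (a).

*Construction of $U$.* Let $m=\lceil d/2\rceil+1\le k$. In Lemma 2 take multiplicities $(d+1,1)$ if $d$ is even and $(1,d+1,1)$ if $d$ is odd. In both cases $g_L^{(d+1)}(0)>0$. By Sard's theorem, for almost every $\alpha$ there is $L_0$ with $\psi(L_0)=1-\alpha$ and $\psi'(L_0)\ne0$.

For a mixture $g$ near $g_{L_0}$ and $y$ near $0$, define an interval $J(g,y)$ as follows. Its right endpoint is the solution of $g(\cdot)=g(y)$ near $L_0$. Its left endpoint is $y$ if $d$ is even, and the solution near $-L_0$ if $d$ is odd. These solutions are simple, so
$$\Phi(g,y)=\Big(g'(y),\dots,g^{(d)}(y),\ \int_{J(g,y)}g\Big/\int g\Big)$$
is smooth in $y$ and in the parameters of $g$.

Write $g_\vartheta$ for the unit-variance mixture with log-weights and means $\vartheta\in\mathbb R^{2m}$, and let $g_{\vartheta_0}=g_{L_0}$. At $(\vartheta_0,0)$, the derivative $\partial_\vartheta\Phi$ is onto $\mathbb R^{d+1}$. Indeed, its first $d$ rows are independent by (2), and along the curve $g_L$ only the last coordinate moves, with derivative $\psi'(L_0)\ne0$. Also $\partial_y\Phi\ne0$, since $g_{L_0}^{(d+1)}(0)\ne0$. Hence there is an arbitrarily small linear map $T:\mathbb R^d\to\mathbb R^{2m}$ such that $(x,y)\mapsto\Phi(g_{\vartheta_0+Tx},y)$ has invertible derivative at the origin.

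Let $T$ act on the first $d$ coordinates of $x\in\mathbb R^p$, and define
$$f_{\theta_0}(y,x)=Z^{-1}e^{-\|x\|^2/2}g_{\vartheta_0+Tx}(y),$$
with $Z$ the normalizing constant. This is a joint mixture of $m$ Normals with covariances close to the identity. Add $k-m$ components of weight zero. For large $a$, all components can be taken interior to $S_a$.

Put $g_{\theta,x}=Ze^{\|x\|^2/2}f_\theta(\cdot,x)$, and set the last $p-d$ coordinates of $x$ to zero. For $\theta$ near $\theta_0$ and $|t|\le t_0$, the implicit function theorem gives a point $(x_t,y_t)$ near the origin, continuous in $t$, with
$$\Phi(g_{\theta,x_t},y_t)=(0,\dots,0,1-\alpha+t).$$
Let $U$ consist of the $\theta$ in a small open neighborhood of $\theta_0$ that have positive weights.

For $g=g_{\theta,x_t}$, the difference $g(y)-g(y_t)$ has the sign of $(y-y_t)^{d+1}$ on a fixed neighborhood of $0$. Its only other zeros are the simple ones already described, by uniform closeness to $g_{L_0}-1$. Hence $\{g\ge g(y_t)\}=J(g,y_t)$ has conditional probability $1-\alpha+t$. Moreover, $g$ is strictly increasing on an interval of fixed length to the right of $y_t$.

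*Part (c).* At $x=x_0$ the cutoff is $c(x)=f(y_0\mid x)$. On $[y_0,y_0+b\eta^{1/(d+1)}]$ we have $c(x)\le f(\cdot\mid x)\le(1+\eta)c(x)$. This interval lies in the oracle set and is removed by the adjustment.

*Part (b).* The conditional probability of $\{g\ge g(y_t+\delta)\}$ is continuous in $(t,\delta)$ and equals $1-\alpha+t$ at $\delta=0$. So for every small $\delta>0$, some $t$ makes it $1-\alpha$. The oracle set at $x_t$ then meets $[y_t,y_t+2\delta]$ in its right half.

By (2), change the weights and $Y$-means of the first $m$ components by $O(\epsilon)$ so that $g'(y_t)=-\epsilon$ and $g^{(l)}(y_t)=0$ for $2\le l\le d$. The constants are uniform in $t$, because all base points are close to $(g_{L_0},0)$. For $\delta=b\epsilon^{1/d}$, the new function is strictly decreasing on $[y_t,y_t+2\delta]$. Take $\epsilon=bn^{-1/2}$. The renormalized parameter lies in $N$ for large $n$, and (∗) with Le Cam's bound gives (b). ∎

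### A.5 Proof of Theorem 3

In this section the constants do not depend on $a$, $A$, $m$ or $n$. Let $f$ be any univariate mixture with means in $[-A,A]$, $A\ge1$, and variances in $[\underline\lambda,\overline\lambda]$. Its cutoff satisfies $\alpha=\int_{\{f<c\}}f\le\alpha/2+2c(A+M)$. Hence
$$1/(MA)\le c\le M.\tag{8}$$

*Lower bound.* Let $f_0=\sum_{j\le m}w_j\phi(\cdot-\mu_j)$ be the normalized mixture of Lemma 2 with multiplicities $(2m-1,1)$ and $\psi(L)=1-\alpha$. Let $c_0$ be its cutoff. We first show that $|\mu_j|\le M\sqrt m$.

With $\omega_j=w_j\phi(\mu_j)/c_0$, the contact at $0$ reads
$$\sum_j\omega_je^{\mu_jy}=e^{y^2/2}+O(y^{2m-1}).$$
So $\sum_j\omega_jP(\mu_j)=\int P\phi$ for all polynomials $P$ of degree at most $2m-2$. If $l_j$ is the Lagrange polynomial of the node $\mu_j$, this gives $\omega_j=\int l_j^2\phi$.

Let $h_i$ be the Hermite polynomials orthonormal under $\phi$. Mehler's formula gives $\sum_i3^{-i}h_i(\mu)^2=(9/8)^{1/2}e^{\mu^2/4}$. By the Cauchy–Schwarz inequality,
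$$1=l_j(\mu_j)^2\le\omega_j\sum_{i<m}h_i(\mu_j)^2\le\omega_j3^me^{\mu_j^2/4}\le3^me^{-\mu_j^2/4}/c_0.$$
By (3), $c_0\ge\{\alpha/(3m)\}^2$. Hence $|\mu_j|\le M\sqrt m$, and now (8) gives $c_0\ge b/\sqrt m$.

Put $\epsilon=1/(2n)$ and $f_1=(1-\epsilon)f_0+\epsilon\phi(\cdot+\sqrt m)$. With independent standard Normal features, the two i.i.d. sample laws are within $1/2$ in total variation.

We have $|f_0(z)|\le e^{(\operatorname{Im}z)^2/2}$, so Cauchy's estimate gives $|f_0'(z)|\le e^{2m}$ for $|z|\le\sqrt m$. The function $f_0'$ vanishes to order $2m-2$ at $0$. For $m\ge2$, the Schwarz lemma gives
$$|f_0'(y)|\le e^{2m}(|y|/\sqrt m)^{2m-2}\le\epsilon e^{-2m}\qquad\text{for }|y|\le\delta:=e^{-4}\sqrt m\,\epsilon^{1/(2m-2)}.$$
On the same interval $\phi'(y+\sqrt m)<-e^{-2m}$, so $f_1$ is strictly decreasing there.

For large $m$ we also have $|f_0-c_0|\le\sqrt m\,e^{-2m}\le c_0/2$ on this interval, so both densities are at least $c_0/4$. By (∗), the two $G$-losses of any set sum to at least $c_0\delta/4\ge bn^{-1/(2m-2)}$. Choose $m=\lfloor(a/M)^2\rfloor$ with $M$ large. Then all means are bounded by $a$ and $m+1\le a^2$, which proves the lower bound.

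*A margin inequality.* For $f$ as in (8) and $0<\epsilon\le1$, we claim that
$$\int_{\{|f-c|\le\epsilon\}}f\le M\epsilon^{1/(MA^2)}.\tag{9}$$
We use Cartan's minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $h$ be holomorphic with $h(0)=1$ and $|h|\le e^N$ on $|z|\le2er$, and let $0<\gamma\le3e/2$. Then $\log|h|>-N\log\{3e^3/(2\gamma)\}$ on $|z|\le r$, outside discs whose radii sum to at most $4\gamma r$. Consequently, for all $t>0$,
$$|\{y\in[-r,r]:|h(y)|\le t\}|\le12e^3r\,t^{1/N}.\tag{10}$$

Put $\ell=A^{-2}\log(1/\epsilon)$. The claim is trivial for bounded $\ell$, so by (8) we may assume $\ell\ge1$ and $\epsilon\le c/2$. Let $R=1/c$, so that $b\le R\le MA$. The set $\{f\ge c/2\}$ lies in $[-MA,MA]$ and can be covered by at most $MA/R$ intervals of length $2R$.

Each such interval contains a point $y_0$ with $f(y_0)\le c/2$, because $\int f=1$. Apply (10) to $h(z)=\{c-f(y_0+z)\}/\{c-f(y_0)\}$ with $r=2R$ and $t=2R\epsilon$. Since $|f(z)|\le Me^{M(\operatorname{Im}z)^2}$, we may take $N=MR^2$. The factor $(2R)^{1/N}$ is bounded, and $f\le3c/2$ on the set in (9). With $u=A/R\ge b$, the left side of (9) is therefore at most
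$$Mu\,e^{-\ell u^2/M}\le M\big(ue^{-u^2/(2M)}\big)e^{-\ell u^2/(2M)}\le M'e^{-\ell/M'}.$$
This proves (9).

*Upper bound.* Let $g$ be another mixture, with oracle set $B=\{g\ge\tau\}$, and put $\epsilon=\|g-f\|_\infty+\|g-f\|_1$. If $\tau\ge c$, then $B\setminus C\subset\{|f-c|\le\epsilon\}$. If $\tau<c$, the same holds for $C\setminus B$. The $f$-probabilities of these two sets differ by at most $\epsilon$. By (9),
$$\int_{B\triangle C}f\le M\epsilon^{1/(MA^2)},\tag{11}$$
and this is trivial for $\epsilon>1$.

It remains to estimate the joint density. Invert the empirical characteristic function over the ball of radius $\log n$. By Assumption 1 its variance at each frequency $\xi$ is $O(1/n)$, and the true characteristic function is bounded by $e^{-\underline\lambda\|\xi\|^2/2}$. So the expected sup-norm error is at most $Mn^{-1/3}$.

From a countable dense set of mixtures on $S_a$, choose $\hat f$ nearest to this estimate in sup norm, up to $1/n$. Then $\eta=\|\hat f-f\|_\infty$ satisfies $\mathbb E\eta\le Mn^{-1/3}$.

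Both joint densities are at most $Me^{-(|y|-a)_+^2/(2\overline\lambda)}$, so $\int|\hat f(y,x)-f(y,x)|\,dy\le Ma\sqrt\eta$. Also $f(x)\ge e^{-Ma^2}$ on $\mathcal K$. By (4), the conditional densities satisfy $\epsilon\le e^{Ma^2}\sqrt\eta$ for all $x\in\mathcal K$.

Let $\hat C$ be the oracle set of $\hat f$. Applying (11) with $A=Ma$, and then Jensen's inequality, gives
$$\mathbb E\sup_{x\in\mathcal K}G_x(\hat C(x))\le M\big(e^{Ma^2}n^{-1/6}\big)^{b/a^2}\le M'n^{-1/(M'a^2)}.\qquad∎$$
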